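# Learning with Geodesic Losses across the Cut Locus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured prediction guarantees for manifold-valued regression rest on writing the loss as an inner product of bounded feature maps. For the squared geodesic distance this is known to be possible where the loss is smooth, but on a closed manifold the cut locus always breaks smoothness. We show that the representation exists on every closed manifold of dimension $D\le2$. It fails for an open dense set of metrics on every closed manifold with $D\ge3$, and it fails on the rotation group. The usual learning rate $n^{-1/4}$ survives longer: for well-specified kernel models with bounded conditional densities, a multiscale estimator attains it whenever $D\le5$. For $D\ge6$ and generic metrics, the minimax rate is $n^{-2/(D+2)}$ up to logarithmic factors.

## 1 Introduction

Many prediction problems have outputs on a curved space, such as the orientation of a rigid body, an axis or a subspace. Errors are then naturally measured by the squared geodesic distance [1]. Since outputs cannot be added, linear regression methods do not apply directly.

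Structured prediction offers a way around this difficulty. If the loss is an inner product between features of the prediction and features of the label, one can regress the label features and then minimize the estimated loss over the output space. A comparison inequality turns the regression error into an excess risk of order $n^{-1/4}$ [2, 3]. Rudi et al. [4] proved that smooth losses on manifolds have such an embedding, and asked how the geometry affects the resulting bounds. Their theorem covers the squared geodesic distance on regions that avoid the cut locus. It leaves two questions open for closed manifolds. Does the geodesic loss have an embedding? If it does not, at what rate can one learn?

We answer both. We determine the cost of embedding the loss to a given accuracy, with an upper bound for every metric and a matching lower bound for generic metrics. We then give an estimator that treats each scale of the loss separately, and prove that its rate has the optimal exponent. The two answers change at different dimensions: the embedding is lost at $D=3$, and the rate $n^{-1/4}$ at $D=6$.

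## 2 Problem Formulation

Let $M$ be a closed (compact, connected, without boundary) smooth Riemannian manifold of dimension $D\ge1$, with distance $d$. Let $\mu$ be its volume, normalized to have mass one, and $\|\cdot\|_p$ the norm of $L^p(\mu)$. Write $\ell(c,y)=\ell_c(y)=d(c,y)^2$.

Given $n\ge2$ independent examples $(x_i,y_i)$ from a distribution $\rho$ on $\mathcal X\times M$, we seek $f:\mathcal X\to M$ with small risk
$$\mathcal E(f)=\int \ell(f(x),y)\,d\rho(x,y).$$
We denote by $\mathcal E^*$ the infimum over measurable $f$.

Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal G$. The class $\mathcal P(R,B)$ consists of the distributions satisfying two conditions.

**(A1)** There is a linear map $Q:C(M)\to\mathcal G$ of norm at most $R$ such that, for almost every $x$, $(Qu)(x)=\mathbb E[u(y)\mid x]$ for all $u\in C(M)$.

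**(A2)** For almost every $x$, the law of $y$ given $x$ has density at most $B$ with respect to $\mu$.

Neither condition restricts the support of the labels or requires a unique optimal prediction. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $M$, $R$ and $B$.

### 2.1 Background: Implicit Loss Embeddings

**Definition 1 (Embedding cost).** For $\varepsilon\ge0$, let $\Gamma(\varepsilon)$ be the infimum of $\sup_c\|\psi(c)\|\cdot\sup_y\|\varphi(y)\|$ over separable Hilbert spaces $\mathcal H$ and continuous maps $\psi,\varphi:M\to\mathcal H$ such that
$$|\ell(c,y)-\langle\psi(c),\varphi(y)\rangle|\le\varepsilon\qquad\text{for all }c,y\in M.$$
The loss has an *implicit embedding* [2, 3] if $\Gamma(0)<\infty$.

For such losses, the estimator of [2] minimizes $\sum_i\alpha_i^\lambda(x)\ell(c,y_i)$ over $c$. The weights are those of kernel ridge regression,
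$$\alpha^\lambda(x)=(K+\lambda I)^{-1}K_x,\qquad K=(k(x_i,x_l))_{i,l},\qquad K_x=(k(x_i,x))_i .$$
Its excess risk is $O(n^{-1/4})$ when $x\mapsto\mathbb E[\varphi(y)\mid x]$ belongs to $\mathcal H\otimes\mathcal G$.

Condition (A1) states this hypothesis without reference to a particular $\varphi$. Indeed, the little Grothendieck theorem [5, Sec. 5] says that any linear map of norm at most $R$ from $C(M)$ to a Hilbert space satisfies
$$\sum_l\|Q\varphi_l\|^2\le\frac\pi2R^2\sup_y\sum_l\varphi_l(y)^2\qquad\text{for all }\varphi_1,\varphi_2,\dots\in C(M).\tag{1}$$
Thus under (A1), every loss with an embedding can be learned at rate $n^{-1/4}$.

## 3 Embedding the Geodesic Loss

We first construct approximate embeddings, and then identify a geometric configuration that prevents better ones. Proofs are in the Appendix.

### 3.1 A Multiscale Decomposition

Let $P_s=e^{s\Delta}$ be the heat semigroup of $M$. Split the loss into the components
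$$u_0(c,\cdot)=P_1\ell_c,\qquad u_j(c,\cdot)=(P_{4^{-j}}-P_{4^{-j+1}})\ell_c\quad(j\ge1).$$

**Lemma 2.** The following hold uniformly in $c\in M$ and $j,J\ge0$.

1. $\|\ell_c-\sum_{j\le J}u_j(c,\cdot)\|_\infty\lesssim2^{-J}$ and $\|\ell_c-\sum_{j\le J}u_j(c,\cdot)\|_1\lesssim4^{-J}$.
2. $\|u_j(c,\cdot)\|_\infty\lesssim2^{-j}$, $\|u_j(c,\cdot)\|_2\lesssim2^{-3j/2}$, and $|u_j(c,y)-u_j(c',y)|\lesssim d(c,c')$.
3. $u_j(c,y)=\langle\psi_j(c),\varphi_j(y)\rangle$ for continuous maps with $\sup\|\psi_j\|\sup\|\varphi_j\|\lesssim2^{j(D-3)/2}$.

Concatenating the features of the components gives the following.

**Theorem 3.** If $D\le2$, the loss has an implicit embedding. For every closed manifold with $D\ge3$ and $0<\varepsilon\le1/2$,
$$\Gamma(\varepsilon)\lesssim\begin{cases}\log(1/\varepsilon)&D=3,\\ \varepsilon^{-(D-3)/2}&D\ge4.\end{cases}\tag{2}$$

### 3.2 The Obstruction: Twisted Pairs

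Suppose $z_0$ and $y_0$ are joined by exactly two minimizing geodesics and are conjugate along neither. By compactness and the inverse function theorem, near $(z_0,y_0)$ we have $d=\min(d_1,d_2)$, where the smooth functions $d_1,d_2$ are the lengths of the two nearby geodesics. Put $\Phi=d_1-d_2$.

**Definition 4.** Such a pair $(z_0,y_0)$ is *twisted* if, at that pair,
$$\det\begin{pmatrix}0&\nabla_y\Phi^\top\\ \nabla_z\Phi&\partial_z\partial_y\Phi\end{pmatrix}\neq0.\tag{3}$$

This is the rotational curvature condition of Phong and Stein [6], applied to the cut locus. It says that the cut locus of $z$ tilts in every direction as $z$ moves.

**Theorem 5.** If $D\ge3$ and $M$ has a twisted pair, then (2) holds with $\asymp$ as $\varepsilon\to0$. In particular, the loss has no implicit embedding.

**Proposition 6.** On every closed manifold of dimension $D\ge3$, the metrics with a twisted pair form an open dense set in the $C^\infty$ topology.

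**Example 1 (Axes, rotations and subspaces).** On $\mathbb{RP}^D$, any two orthogonal axes form a twisted pair. They are joined by two geodesics of length $\pi/2$, and $\Phi=-2\arcsin\langle z,y\rangle$ for unit representatives. In the charts $z=[1:z_1:z']$ and $y=[y_1:1:y']$, the function $\Phi$ is a nonvanishing smooth multiple of $z_1+y_1+\langle z',y'\rangle$. The latter has determinant $\pm1$ at the origin, and a nonvanishing factor does not affect (3) on $\{\Phi=0\}$.

Hence the loss has no embedding on $SO(3)$, which is $\mathbb{RP}^3$ up to scale. The same follows by restriction for $SO(m)$ with $m\ge3$, and for real Grassmannians of nonzero subspaces of codimension at least three. Each contains a distance-preserving copy of a rescaled $\mathbb{RP}^3$.

**Example 2 (Spheres).** The power series of $\arccos^2t$ converges absolutely on $[-1,1]$, so tensor powers embed the loss of the round sphere in every dimension. For $D\ge3$, Proposition 6 shows that arbitrarily small changes of the metric destroy this property.

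**Remark 1 (Other functions of the distance).** Theorems 3 and 5 also hold for $d$ and for $e^{-\sigma d^2}$, $\sigma>0$. By polarization, a symmetric function has an embedding exactly when it is a difference of two continuous positive definite kernels. The geodesic Gaussian kernel is therefore such a difference on every closed surface, and for no bandwidth on $SO(3)$.

## 4 Generalization Properties of Learning with Geodesic Losses

Fine components of the loss are expensive to embed but have small variance, so they should be regularized less. Let $J$ be the largest integer with $(J+1)2^{J(D+2)}\le n$. We define
$$\widehat f(x)\in\operatorname*{argmin}_{c\in M}\ \sum_{j=0}^J\sum_{i=1}^n\alpha_i^{\lambda_j}(x)\,u_j(c,y_i),\qquad\lambda_j=\sqrt{(j+1)n}\;2^{-jD/2},\tag{4}$$
with ties broken measurably. Combining separately regularized ridge regressions in one minimization is a device from [7], where the terms correspond to tasks. Frequency-dependent regularization is used for operator learning in [8].

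The error of the $j$-th regression at $x$ is
$$e_j(x)=\sup_{c\in M}\Big|\sum_i\alpha_i^{\lambda_j}(x)u_j(c,y_i)-\mathbb E[u_j(c,y)\mid x]\Big|.$$

**Lemma 7 (Comparison Inequality).** Under (A2),
$$\mathcal E(\widehat f)-\mathcal E^*\lesssim4^{-J}+\sum_{j\le J}\mathbb E_x\,e_j(x).$$

We bound the bias in $e_j$ using the embedding of $u_j$, and its random part by chaining over $M$. The embedding cost then enters only one of the two terms, which is why the rate $n^{-1/4}$ outlasts the embedding.

**Theorem 8.** For every closed manifold and every $\rho\in\mathcal P(R,B)$,
$$\mathbb E\,\mathcal E(\widehat f)-\mathcal E^*\lesssim\begin{cases}n^{-1/4}&D\le5,\\ n^{-1/4}(\log n)^{5/4}&D=6,\\ (\log n/n)^{2/(D+2)}&D\ge7.\end{cases}$$

**Remark 2.** For $D\le4$, and in particular for $SO(3)$, the rate $n^{-1/4}$ holds without (A2). It suffices to take $J=\lfloor\frac14\log_2n\rfloor$ and $\lambda_j=\sqrt n\,2^{-j(D-1)/2}$ in (4).

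The next result shows that no estimator improves these exponents.

**Theorem 9.** Let $k$ be the linear kernel on the unit ball of an infinite-dimensional separable Hilbert space. Let $R$ and $B$ exceed constants depending only on $M$, and set
$$\mathfrak R_n=\inf_{\widehat f}\sup_{\rho\in\mathcal P(R,B)}\big(\mathbb E\,\mathcal E(\widehat f)-\mathcal E^*\big),$$
where the infimum is over all estimators. For all large $n$:

- **(a)** $\mathfrak R_n\gtrsim n^{-1/4}$ on every closed manifold;
- **(b)** $\mathfrak R_n\gtrsim n^{-2/(D+2)}$ if $M$ has a twisted pair;
- **(c)** $\mathfrak R_n\gtrsim(\log n/n)^{2/(D+2)}$ if, in addition, $D\ge4$ and the isometries of $M$ act transitively.

**The effect of the cut locus.** By Proposition 6, the minimax exponent is $\min\{1/4,\,2/(D+2)\}$ for an open dense set of metrics on every closed manifold. On $\mathbb{RP}^D$ the results read as follows.

| $D$ | Embedding cost $\Gamma(\varepsilon)$ | Minimax excess risk |
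|---|---|---|
| $1,2$ | bounded | $n^{-1/4}$ |
| $3$ | $\log(1/\varepsilon)$ | $n^{-1/4}$ |
| $4,5$ | $\varepsilon^{-(D-3)/2}$ | $n^{-1/4}$ |
| $6$ | $\varepsilon^{-3/2}$ | between $n^{-1/4}(\log n)^{1/4}$ and $n^{-1/4}(\log n)^{5/4}$ |
| $\ge7$ | $\varepsilon^{-(D-3)/2}$ | $(\log n/n)^{2/(D+2)}$ |

The round sphere is locally isometric to $\mathbb{RP}^D$, yet has rate $n^{-1/4}$ in every dimension. Local geometry therefore does not determine the exponent.

## 5 Connection to Previous Work

**Regression with metric losses.** The closest results are those of [3, 4], which obtain embeddings from smoothness and deduce the rate $n^{-1/4}$. Faster rates for discrete outputs under margin conditions appear in [9]. Consistency for general metric losses is known [10, 11]. Rates for Fréchet regression [12, 13] assume that the conditional risk grows away from a unique minimizer, which we do not require.

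**Kernels built from distances.** On a curved manifold, the geodesic Gaussian kernel cannot be positive definite for all bandwidths [14]. Da Costa et al. [15] propose differences of positive definite kernels as a substitute, and give sufficient conditions on homogeneous spaces. Remark 1 shows a limit of that approach.

On $\mathbb{RP}^D$ and $SO(3)$, the absence of an exact embedding can also be deduced from explicit harmonic expansions, such as those computed for the rectifier in [16] and for the rotation distance in [17]. Theorem 5 needs no symmetry. Its proof combines the usual duality for factorization norms [18] with Hörmander's $L^2$ estimate [19].

## 6 Discussion

We determined the dimensions in which the geodesic loss always has an implicit embedding, the generic cost of an approximate one, and the generic minimax exponent for well-specified kernel regression. Logarithmic gaps remain for $D=6$, and for non-homogeneous manifolds with $D\ge7$. We do not know whether (A2) can be removed for $D\ge5$. Our guarantees are statistical: as in [4], evaluating the estimator requires a nonconvex minimization over $M$.

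# Appendix

For an integrable function $p$, write $F_p(c)=\int\ell(c,y)p(y)\,d\mu(y)$. We use two standard facts about closed manifolds.

**(F1) Semiconcavity** [20, Ch. 10]. There is $\Lambda>0$ such that $t\mapsto\ell(\gamma(t),y)-\Lambda t^2/2$ is concave for every $y$ and every unit-speed geodesic $\gamma$. In particular, $\Delta\ell_c\le D\Lambda$ in the sense of distributions.

**(F2) Heat kernel bound** [21]. The heat kernel $h_s$ with respect to $\mu$ is smooth and positive, and $h_s(y,y)\lesssim s^{-D/2}$ for $0<s\le1$.

## A Upper Bounds

### A.1 Construction of the Embeddings

**Proof of Lemma 2.** By (F1), $P_s\ell_c-\ell_c\le D\Lambda s$. This function has integral zero, so its $L^1$ norm is at most $2D\Lambda s$.

Evaluating the same inequality at the point $c$ gives $\int d(c,y)^2h_s(c,y)\,d\mu(y)\le D\Lambda s$ for every $c$. Hence $P_s$ changes any $L$-Lipschitz function by at most $L\sqrt{D\Lambda s}$. The loss is Lipschitz in each argument, and $\|g\|_2^2\le\|g\|_1\|g\|_\infty$, so
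$$\|P_s\ell_c-\ell_c\|_1\lesssim s,\qquad\|P_s\ell_c-\ell_c\|_\infty\lesssim s^{1/2},\qquad\|P_s\ell_c-\ell_c\|_2\lesssim s^{3/4}.\tag{5}$$
Part 1 and the norm bounds in part 2 follow. The Lipschitz bound holds because $P_s$ contracts the supremum norm.

For part 3, put $s=4^{-j}$ and define elements of $L^2(\mu)$ by
$$\varphi_j(y)=h_{s/2}(y,\cdot),\qquad\psi_0(c)=P_{1/2}\ell_c,\qquad\psi_j(c)=(P_{s/2}-P_{7s/2})\ell_c\quad(j\ge1).$$
These maps are continuous, and the semigroup property gives $u_j=\langle\psi_j,\varphi_j\rangle$. By (F2), $\|\varphi_j(y)\|_2=h_s(y,y)^{1/2}\lesssim2^{jD/2}$. By (5), $\|\psi_j(c)\|_2\lesssim2^{-3j/2}$. ∎

**Proof of Theorem 3.** Rescale each pair $\psi_j,\varphi_j$ to have equal supremum norms, and take direct sums over $j\le J$. This embeds $\sum_{j\le J}u_j$ at cost $\lesssim\sum_{j\le J}2^{j(D-3)/2}$. Choosing $2^J\asymp1/\varepsilon$ gives (2). For $D\le2$ the series converges, so the infinite direct sums converge uniformly and embed $\ell$ exactly. ∎

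### A.2 Comparison Inequality and Generalization Bounds

**Proof of Lemma 7.** Let $F$ be the conditional risk at $x$, and $\widehat F$ the objective in (4). Since $\widehat f(x)$ minimizes $\widehat F$, we have $F(\widehat f(x))-\min F\le2\|\widehat F-F\|_\infty$. By (A2) and the $L^1$ bound of Lemma 2,
$$\|\widehat F-F\|_\infty\le CB4^{-J}+\sum_{j\le J}e_j(x).$$
Integrate over $x$. ∎

**Proof of Theorem 8.** Fix $j\le J$ and write $\lambda=\lambda_j$ and $\alpha=\alpha^\lambda(x)$, where $x$ is an independent test input. The definition of $J$ gives
$$\lambda\ge(j+1)2^j\ge1.\tag{6}$$
Let $k_x=k(x,\cdot)$ and $S=\sum_ik_{x_i}\otimes k_{x_i}$. Then $\alpha_i=\langle k_{x_i},(S+\lambda)^{-1}k_x\rangle$, so
$$|\alpha_i|\le1/\lambda,\qquad\sum_i\alpha_i^2=\langle k_x,S(S+\lambda)^{-2}k_x\rangle\le1/\lambda.\tag{7}$$
Put $r=k_x-\sum_i\alpha_ik_{x_i}=\lambda(S+\lambda)^{-1}k_x$. By (A1),
$$e_j(x)\le\sup_c|\langle Qu_j(c,\cdot),r\rangle|+\sup_c|Z(c)|,\qquad Z(c)=\sum_i\alpha_i\big(u_j(c,y_i)-\mathbb E[u_j(c,y_i)\mid x_i]\big).$$

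*Bias.* We use an exchangeability argument, as in [22]. Let $S'=S+k_x\otimes k_x$. The Sherman–Morrison formula gives
$$r=\lambda\big(1+\langle k_x,(S+\lambda)^{-1}k_x\rangle\big)(S'+\lambda)^{-1}k_x,$$
and the scalar factor is at most $\lambda+1\le2\lambda$. The $n+1$ inputs are exchangeable, so for every fixed $g\in\mathcal G$,
$$\mathbb E\langle g,r\rangle^2\le\frac{4\lambda^2}{n+1}\,\mathbb E\langle g,S'(S'+\lambda)^{-2}g\rangle\le\frac\lambda n\|g\|^2.$$

Let $\varphi_{jl}$ be the coordinates of $\varphi_j$ in an orthonormal basis. The expansion of $u_j(c,\cdot)$ in these coordinates converges uniformly, since $\varphi_j(M)$ is compact. Cauchy–Schwarz, (1) and Lemma 2 then give
$$\mathbb E\sup_c\langle Qu_j(c,\cdot),r\rangle^2\le\sup_c\|\psi_j(c)\|^2\sum_l\mathbb E\langle Q\varphi_{jl},r\rangle^2\lesssim2^{j(D-3)}\frac\lambda n.\tag{8}$$

*Noise.* Condition on all inputs. By (A2), (7) and Lemma 2, $Z(c)$ is a sum of independent centered variables bounded by $C2^{-j}/\lambda$, with total variance $\lesssim2^{-3j}/\lambda$.

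Take a net of $M$ of radius $\delta=2^{-3j/2}$. The logarithm of its size is $\lesssim j+1$. By Bernstein's maximal inequality [23, Sec. 2.2], the expected maximum of $|Z|$ over the net is
$$\lesssim2^{-3j/2}\sqrt{(j+1)/\lambda}+2^{-j}(j+1)/\lambda.$$
By (6), the second term is at most the first.

By Hoeffding's inequality and (7), $Z(c)-Z(c')$ is subgaussian with scale $\lesssim d(c,c')/\sqrt\lambda$. Dudley's bound [23, Cor. 2.2.8] gives
$$\mathbb E\sup_{d(c,c')\le\delta}|Z(c)-Z(c')|\lesssim\lambda^{-1/2}\int_0^\delta\sqrt{\log(e/t)}\,dt\lesssim\delta\sqrt{(j+1)/\lambda}.$$
Therefore
$$\mathbb E\sup_c|Z(c)|\lesssim2^{-3j/2}\sqrt{(j+1)/\lambda}.\tag{9}$$

*Summation.* Substitute $\lambda_j$ in (8) and (9), and apply Lemma 7:
$$\mathbb E\,\mathcal E(\widehat f)-\mathcal E^*\lesssim4^{-J}+\sum_{j\le J}\Big(\frac{j+1}n\Big)^{1/4}2^{j(D-6)/4}.$$
The definition of $J$ gives $J\lesssim\log n$ and $4^{-J}\lesssim(\log n/n)^{2/(D+2)}$. For $D\le5$, both terms are $O(n^{-1/4})$. For $D=6$, the sum is $O(n^{-1/4}(\log n)^{5/4})$. For $D\ge7$, the sum is comparable to its last term, which is at most $4^{-J}$. ∎

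**Proof of Remark 2.** Without (A2), Lemma 7 holds with $2^{-J}$ in place of $4^{-J}$. The stated parameters satisfy $\lambda_j\ge1$, so (8) still holds. Using Hoeffding's inequality on the net gives (9) with $2^{-j}$ in place of $2^{-3j/2}$. The excess risk is thus
$$\lesssim2^{-J}+n^{-1/4}\sum_j\sqrt{j+1}\;2^{j(D-5)/4}\lesssim n^{-1/4}.\qquad∎$$

## B Twisted Pairs

### B.1 Perturbations Concentrated near the Cut Locus

We use the following case of Hörmander's theorem [19, Sec. 4.3].

**(F3)** Let $\Phi$ be smooth and satisfy (3) throughout an open set $U\times V\subset\mathbb R^D\times\mathbb R^D$, and let $\beta\in C_c^\infty(U\times V)$. Suppose $\sigma\in C_c^\infty(\mathbb R)$ satisfies $|\sigma^{(m)}(\tau)|\le C_m(1+|\tau|)^{(D-1)/2-m}$ for all $m\ge0$. Then the operator with kernel
$$\beta(z,y)\int e^{i\tau\Phi(z,y)}\sigma(\tau)\,d\tau$$
has $L^2$ norm bounded in terms of $\Phi$, $\beta$ and the $C_m$ only. (It is a Fourier integral operator of order zero, and (3) makes its canonical relation a local canonical graph.)

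Fix a twisted pair $(z_0,y_0)$. Choose small coordinate boxes $U\ni z_0$ and $V\ni y_0$ such that (3) holds on $U\times V$ and, after relabeling coordinates, $\partial_{z_1}\Phi$ and $\partial_{y_1}\Phi$ do not vanish there. On $U\times V$,
$$\ell=a-b|\Phi|,\qquad a=\tfrac12(d_1^2+d_2^2),\qquad b=\tfrac12(d_1+d_2)>0.\tag{10}$$

Fix a probability density $\chi\in C_c^\infty(V)$ with $\chi(y_0)>0$. Let $U_0$ be a small closed ball around $z_0$, contained in $U$, such that $\{\Phi(z,\cdot)=0\}$ meets $\{\chi>0\}$ for every $z\in U_0$.

For a smooth function $\beta$ on $U\times V$, let $\bar\beta_z$ be the density of the image of $\beta(z,\cdot)\chi\,d\mu$ under $\Phi(z,\cdot)$. Changing variables from $y_1$ to $\Phi$ shows that $\bar\beta_z(s)$ is smooth in $(z,s)$ and compactly supported in $s$. If $\beta$ has a strict constant sign on $\{\Phi=0\}$, then $|\bar\beta_z(0)|\gtrsim1$ on $U_0$. The same change of variables in (10) shows that $F_g$ is smooth on $U$ for every $g\in C_c^\infty(V)$.

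Let $v(s)=\int\theta(\tau)\cos(\tau s)\,d\tau$, where $\theta\in C_c^\infty((1,2))$ is nonnegative and nonzero. Then $v$ is an even Schwartz function, $v(0)>0$, and all moments of $v$ and of its derivatives vanish. Take either the *odd profile* $w=-v'$ or the *even profile* $w=-v''$. For $\omega\ge1$ and $z\in U_0$, define
$$\nu_z(y)=\chi(y)\big(w(\omega\Phi(z,y))-m_z\big),\qquad m_z=\int\chi\,w(\omega\Phi(z,\cdot))\,d\mu.$$
Let $T_\omega:L^2(M)\to L^2(U_0)$ be given by $(T_\omega u)(z)=\int u\,\nu_z\,d\mu$.

**Lemma 10.** The following hold uniformly in $z\in U_0$, $\omega\ge1$ and $J\ge0$, for some constants $c_0,C>0$.

1. $\int\nu_z\,d\mu=0$, $|\nu_z|\lesssim\chi$, $\|\nu_z\|_1\lesssim\omega^{-1}$, and $\|\nu_z\|_2^2\lesssim\int_{\chi>0}\nu_z^2/\chi\,d\mu\lesssim\omega^{-1}$.
2. $\|T_\omega\|\lesssim\omega^{-(D+1)/2}$ and $\|\sum_{j=0}^J2^{j(D+1)/2}T_{2^j}\|\lesssim1$.
3. For the even profile, $F_{\nu_z}(z)\ge c_0\omega^{-2}-C\omega^{-3}$.
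4. For the odd profile, $|\nabla F_{\nu_z}(z)|\ge c_0\omega^{-1}-C\omega^{-2}$.

*Proof.* For smooth compactly supported $g$, Taylor's formula at zero gives
$$\begin{aligned}
\int g(s)\,w(\omega s)\,ds&=O(\omega^{-3}),\\
-\int g(s)\,|s|\,v''(\omega s)\,ds&=-2v(0)g(0)\,\omega^{-2}+O(\omega^{-3}),\\
-\int g(s)\operatorname{sign}(s)\,v'(\omega s)\,ds&=2v(0)g(0)\,\omega^{-1}+O(\omega^{-2}).
\end{aligned}\tag{11}$$
The errors depend only on $v$ and the $C^2$ norm of $g$. In particular, $m_z=O(\omega^{-3})$. Also $\int\chi\,|w(\omega\Phi)|^p\,d\mu\lesssim\omega^{-1}$ for $p=1,2$, since the image of $\chi\,d\mu$ has bounded density. This proves part 1.

For part 2, write $\omega^{(D+1)/2}w(\omega\Phi)=\int e^{i\tau\Phi}\sigma_\omega(\tau)\,d\tau$. Here $\sigma_\omega(\tau)$ is a constant multiple of $\omega^{(D-1)/2}\widehat w(\tau/\omega)$, and is supported in $\omega<|\tau|<2\omega$. These symbols and their dyadic sums satisfy the bounds in (F3) uniformly. Now $T_\omega u$ is obtained by applying the kernel $\chi\,w(\omega\Phi)$ to $u-\int u\chi\,d\mu$. Apply (F3), with a cutoff in $z$ equal to one on $U_0$.

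For part 3, (10) and (11) give $F_{\nu_z}(z)=2v(0)\bar b_z(0)\,\omega^{-2}+O(\omega^{-3})$.

For part 4, we may differentiate under the integral, since $\ell$ is Lipschitz and $\{\Phi(z,\cdot)=0\}$ is null. Off this set, $\partial_{z_1}\ell=\partial_{z_1}a-\beta\operatorname{sign}\Phi$, where $\beta=\partial_{z_1}(b\Phi)$. On $\{\Phi=0\}$ we have $\beta=b\,\partial_{z_1}\Phi$, which has a strict constant sign. By (11), the first partial derivative of $F_{\nu_z}$ at $z$ is $-2v(0)\bar\beta_z(0)\,\omega^{-1}+O(\omega^{-2})$. ∎

### B.2 Lower Bound on the Embedding Cost

**Proof of Theorem 5.** Use the even profile, and let $W(z,y)$ be the kernel of the operator $W=\sum_{j\le J}2^{j(D+1)/2}T_{2^j}$. By Lemma 10, with integrals over $U_0\times M$,
$$\|W\|\lesssim1,\qquad\iint|W|\lesssim2^{J(D-1)/2},\qquad\iint\ell\,W\gtrsim\sum_{j\le J}2^{j(D-3)/2},$$
where the last bound holds for large $J$.

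Let $\psi,\varphi$ approximate $\ell$ within $\varepsilon$. Expanding in coordinates and applying Cauchy–Schwarz,
$$\Big|\iint\langle\psi(z),\varphi(y)\rangle\,W(z,y)\Big|=\Big|\sum_l\langle\psi_l,W\varphi_l\rangle_{L^2}\Big|\le\|W\|\sup\|\psi\|\sup\|\varphi\|.$$
Consequently, for some $c_1,C>0$,
$$\Gamma(\varepsilon)\ge c_1\sum_{j\le J}2^{j(D-3)/2}-C\varepsilon\,2^{J(D-1)/2}.$$
Take the largest $J$ with $C\varepsilon2^J\le c_1/2$. The second term is then at most half the first, and $2^J\asymp1/\varepsilon$. ∎

**Proof of Remark 1.** Let $h(t)=t$ or $h(t)=e^{-\sigma t^2}$. Then $h(d)$ has the form (10) with $b=(h(d_1)-h(d_2))/(2(d_1-d_2))$, which extends to a smooth function of strict constant sign. The proof of Theorem 5 applies, up to the sign of $W$.

For Theorem 3, it suffices that the functions $g=h(d(c,\cdot))$ be uniformly Lipschitz, with Laplacians that are measures of uniformly bounded mass. Indeed, $\|P_sg-g\|_1\le s\|\Delta g\|_{TV}$ then gives (5). Since $\Delta g$ has integral zero, a one-sided integrable bound is enough. The Gaussian is semiconvex by (F1). For the distance, Laplacian comparison gives $\Delta g\le C/d(c,\cdot)$ when $D\ge2$, and for $D=1$ the Laplacian consists of two atoms. ∎

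### B.3 Twisted Pairs Are Generic

**Proof of Proposition 6.**

*Openness.* Under a small change of the metric, the two nonconjugate branches persist, and $d_1,d_2$ change little in $C^2$. By compactness, they still contain all minimizing geodesics between points near $z_0$ and $y_0$. Since $\nabla_y\Phi\ne0$, the new $\Phi$ has a nearby zero, and (3) holds there.

*Density.* Fix a metric $g$, a point $z_0$, and a point $y_0$ at maximal distance $L$ from $z_0$. At least two minimizing geodesics join them, since otherwise $d(z_0,\cdot)$ would have a unit gradient at its maximum. Choose two, $\gamma_1,\gamma_2:[0,L]\to M$. They meet only at their endpoints, where their velocities differ. We perturb the metric in three steps.

**Step 1: exactly two geodesics.** Let $\vartheta\ge0$ be smooth and positive exactly on $(L/3,2L/3)$. Choose smooth functions $w_0,w_1,w_2\ge0$ on $M$ as follows.

- The zero set of $w_0$ is $\gamma_1\cup\gamma_2$, and $w_0$ vanishes there to infinite order.
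- For $i=1,2$, the function $w_i$ is supported in a thin tube around the middle third of $\gamma_i$, away from the other geodesic. In Fermi coordinates $(t,\xi)$ near $\gamma_i$, it equals $\vartheta(t)|\xi|^2/2$.

For $s_0,s_1,s_2>0$, consider the metric $e^{2(s_0w_0+s_1w_1+s_2w_2)}g$. It shortens no curve, and lengthens every curve that leaves $\gamma_1\cup\gamma_2$. Its only minimizing geodesics from $z_0$ to $y_0$ are therefore $\gamma_1$ and $\gamma_2$.

**Step 2: no conjugacy.** The exponent and its gradient vanish on $\gamma_i$. By the conformal change formula for curvature, normal Jacobi fields along $\gamma_i$ satisfy
$$\zeta''+(\mathcal R_i(t)-s_i\vartheta(t))\zeta=0,$$
where $\mathcal R_i$ is the Jacobi operator of $g$. The index form is $I_{s_i}(\zeta)=I_0(\zeta)+s_i\int\vartheta|\zeta|^2$. Since $\gamma_i$ minimizes for $g$, we have $I_0\ge0$ on $H_0^1$.

A Jacobi field vanishing at both ends has $I_{s_i}(\zeta)=0$. It thus vanishes on the middle third, and hence everywhere. So the map $E_i(s_i):\zeta'(0)\mapsto\zeta(L)$, on Jacobi fields with $\zeta(0)=0$, is invertible. It is also analytic in $s_i$.

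**Step 3: twisting.** The gradients $\nabla_z\Phi=\gamma_2'(0)-\gamma_1'(0)$ and $\nabla_y\Phi=\gamma_1'(L)-\gamma_2'(L)$ are nonzero. Condition (3) is then equivalent to nondegeneracy of $H_1-H_2$ on $(\nabla_z\Phi)^\perp\times(\nabla_y\Phi)^\perp$, where
$$H_i(\xi,\eta)=\partial_z\partial_yd_i(\xi,\eta)=-\langle\xi^\perp,E_i(s_i)^{-1}\eta^\perp\rangle.$$
Here $\xi^\perp,\eta^\perp$ are the components normal to $\gamma_i$. Neither hyperplane contains the corresponding velocity of $\gamma_2$, so $H_2$ is nondegenerate on their product.

We claim that $E_1(s)^{-1}\to0$ as $s\to\infty$. Let $\zeta_s$ be the Jacobi field with boundary values $0$ and a fixed normal vector $\eta$. Let $\zeta_*$ be a fixed normal field with these boundary values that vanishes on $[0,2L/3]$. The difference $\delta_s=\zeta_s-\zeta_*\in H_0^1$ satisfies
$$I_1(\delta_s)+(s-1)\int\vartheta|\delta_s|^2=I_s(\delta_s)=-I_0(\zeta_*,\delta_s)\le C\|\delta_s\|_{H^1}.$$
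The form $I_1$ is positive definite and a compact perturbation of the squared $H_0^1$ norm, so it is coercive. Hence $\delta_s$ is bounded in $H^1$ and $\int\vartheta|\delta_s|^2\to0$. By equicontinuity, $\zeta_s(L/3)=\delta_s(L/3)\to0$. On $[0,L/3]$ the Jacobi equation does not depend on $s$ and has no conjugate point. Thus $\zeta_s'(0)\to0$, which proves the claim.

For fixed $s_0,s_2$, the determinant of the restricted form $H_1-H_2$ is therefore analytic in $s_1\in(0,\infty)$, with a nonzero limit at infinity. Its zeros are isolated, so the pair is twisted for some arbitrarily small $s_0,s_1,s_2$. ∎

## C Minimax Lower Bounds

### C.1 A Family of Well-Specified Models

Let $p_1,\dots,p_N$ be known densities bounded by $B_0$. Let $g_1,\dots,g_N$ be functions such that
$$\int g_t\,d\mu=0,\qquad|g_t|\le p_t/2,\qquad\Big\|\sum_tg_t\otimes g_t\Big\|_{L^2\to L^2}\le1.\tag{12}$$
Let the input be uniform on the $N$ points $x^t=(p_t/\sqrt{B_0},\,\mathbf e_t)/\sqrt2$ of the unit ball of $L^2(\mu)\oplus\mathbb R^N$. Give the label at $x^t$ the density $p_t+g_t$. Then
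$$Qu=\sqrt2\,\big(\sqrt{B_0}\,u,\ (\langle u,g_t\rangle)_{t\le N}\big)$$
verifies (A1) with $R^2=2(B_0+1)$, and (A2) holds with $B=2B_0$. Changing the signs of the $g_t$ preserves (12).

**Lemma 11.** Assume (12), and suppose that for every $t$,
$$\int_{p_t>0}\frac{g_t^2}{p_t}\,d\mu\le\frac N{16n},\qquad2\min F_{p_t}-\min F_{p_t+g_t}-\min F_{p_t-g_t}\ge\delta.$$
Then $\mathfrak R_n\ge\delta/4$.

*Proof.* This is Assouad's argument. Give the $g_t$ independent uniform signs. The Kullback–Leibler divergence between two sample laws that differ only in sign $t$ is at most
$$\frac nN\int_{p_t>0}\frac{4g_t^2}{p_t/2}\,d\mu\le\frac12.$$
Their total variation distance is thus at most $1/2$. For any prediction at $x^t$, the conditional excess risks under the two signs sum to at least $\delta$. The expected conditional excess risk, averaged over the signs, is therefore at least $\delta/4$. Average over $t$. ∎

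### C.2 Proof of Theorem 9(a)

We first find a positive continuous density $p$ such that $F_p$ has two minimizers. The argument is the classical topological obstruction to continuous averaging (cf. [24]).

Suppose the minimizer is always unique. It then depends continuously on $p$ in the supremum norm. For $p=h_s(z,\cdot)$ we have $F_p(z)\le D\Lambda s$, so the triangle inequality places the minimizer within $2\sqrt{D\Lambda s}$ of $z$. For small $s$, the resulting map $M\to M$ is homotopic to the identity. Mixing $h_s(z,\cdot)$ with the constant density deforms this map to a constant. This is impossible, because a closed manifold is not contractible.

Let $c\neq c'$ minimize $F_p$, and put $u=\ell_c-\ell_{c'}$. Then $\int up\,d\mu=0$ and $\int u^2p\,d\mu>0$. Take $N=\lceil\sqrt n\rceil$, $p_t=p$ and $g_t=\kappa n^{-1/4}up$. For a small constant $\kappa>0$, both (12) and the first condition of Lemma 11 hold. Evaluating $F_{p+g_t}$ at $c'$ and $F_{p-g_t}$ at $c$ gives the second condition with
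$$\delta=F_{g_t}(c)-F_{g_t}(c')=\kappa n^{-1/4}\int u^2p\,d\mu.\qquad∎$$

### C.3 Proof of Theorem 9(b)

**Choosing the perturbations.** Let $N=\lceil\omega^{D+1}\rceil$, and draw $z_1,\dots,z_N$ independently from $\mu$ conditioned on $U_0$. For either profile,
$$A:=\mathbb E\Big\|\sum_t\nu_{z_t}\otimes\nu_{z_t}\Big\|\lesssim1.\tag{13}$$
To see this, we follow Rudelson [25]. For symmetric matrices $X_t$ of size at most $N$ and independent uniform signs $\epsilon_t$, we have [26, Thm. 4.1.1]
$$\mathbb E\Big\|\sum_t\epsilon_tX_t\Big\|\le\sqrt{2\log(2N)}\,\Big\|\sum_tX_t^2\Big\|^{1/2}.$$
Symmetrize, and apply this bound on the span of the $\nu_{z_t}$. With Lemma 10, we obtain
$$A\le\frac{N\|T_\omega\|^2}{\mu(U_0)}+2\sqrt{2\log(2N)}\,\sup_z\|\nu_z\|_2\sqrt A\lesssim1+\sqrt{\frac{\log(2N)}\omega}\sqrt A.$$
Since $\log(2N)\lesssim\omega$, this proves (13).

**Choosing the base densities.** We construct uniformly bounded densities $p^z\ge\eta\chi$, for $z\in U_0$ and a constant $\eta>0$, such that $z$ minimizes $F_{p^z}$.

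Fix $r>0$ small enough that:

- the closed balls of radius $3r$ around points of $U_0$ lie in $U$;
- $4r$ is below the injectivity radius;
- $\operatorname{Hess}_c\ell(c,y)\succeq I$ whenever $d(c,y)\le4r$.

Put $\xi_z=\eta\nabla F_\chi(z)/(2(1-\eta))$, which has norm at most $r/2$ for small $\eta$. Let $q^z$ be the density of the image under $\exp_z$ of the uniform law on the ball of radius $r/2$ around $\xi_z$. Set $p^z=(1-\eta)q^z+\eta\chi$.

Since $\nabla F_{q^z}(z)=-2\xi_z$, we have $\nabla F_{p^z}(z)=0$. For small $\eta$, the Hessian of $F_{p^z}$ is positive on the ball of radius $3r$ around $z$. Outside this ball,
$$F_{p^z}(c)-F_{p^z}(z)\ge3(1-\eta)r^2-\eta\operatorname{diam}(M)^2>0.$$
So $z$ is a global minimizer.

**Conclusion.** Use the odd profile with $\omega=n^{1/(D+2)}$. Fix points $z_t$ for which the norm in (13) is at most $A$. Set $p_t=p^{z_t}$ and $g_t=\kappa\nu_{z_t}$. For a small constant $\kappa$, (12) holds. The first condition of Lemma 11 holds too, because $\int g_t^2/p_t\,d\mu\lesssim\kappa^2/\omega$ and $N/n\ge1/\omega$.

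Both $p_t\pm g_t$ are probability densities. By (F1), for every tangent vector $\xi$ at $z_t$,
$$F_{p_t\pm g_t}(\exp_{z_t}\xi)\le F_{p_t}(z_t)\pm F_{g_t}(z_t)\pm\langle\nabla F_{g_t}(z_t),\xi\rangle+\tfrac\Lambda2|\xi|^2.$$
Minimize over $\xi$ for each sign, and add the two results. This gives the second condition of Lemma 11 with $\delta=\min_t|\nabla F_{g_t}(z_t)|^2/\Lambda$. By part 4 of Lemma 10, $\delta\gtrsim\omega^{-2}=n^{-2/(D+2)}$. ∎

### C.4 Proof of Theorem 9(c)

By transitivity, $F_1$ is constant. Use the even profile with $\omega=(n/\log n)^{1/(D+2)}$ and $N=\lceil\omega^{D+1}\rceil$. Set $p_t=1$ and $g_t=-\kappa\nu_{z_t}$, where the $z_t$ are drawn as in (13) and are now unknown to the learner. For small $\kappa$, the first two conditions of (12) always hold. The third holds with probability at least $3/4$, by (13) and Markov's inequality.

For large $n$, part 3 of Lemma 10 gives $F_{\nu_z}(z)\ge2\delta$ on $U_0$, where $\delta=c_0\omega^{-2}/4$. Call a prediction $c$ *successful* at $x^t$ if $F_{\nu_{z_t}}(c)\ge\delta$. An unsuccessful prediction has conditional excess risk at least $\kappa\delta$.

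Since $F_{\nu_z}(c)=(T_\omega\ell_c)(z)$, any fixed $c$ is successful with probability at most
$$\pi_0:=\sup_c\frac{\|T_\omega\ell_c\|_2^2}{\mu(U_0)\,\delta^2}\lesssim\omega^{3-D}.$$
As $D\ge4$, we have $\log(1/\pi_0)\gtrsim\log n$.

Condition on the other $z_{t'}$, and compare with the model in which $g_t=0$. This bounds the mutual information between $z_t$ and the sample by
$$I\le\frac nN\,\kappa^2\sup_z\|\nu_z\|_2^2\lesssim\kappa^2\log n.$$
By Fano's inequality, any estimator is successful at $x^t$ with probability at most $(I+\log2)/\log(1/\pi_0)$. For small $\kappa$ and large $n$, this is at most $1/4$.

The expected fraction of unsuccessful inputs is therefore at least $3/4$. The event on which (12) fails contributes at most $1/4$ to this expectation. Hence some $(z_t)$ satisfying (12) has expected unsuccessful fraction at least $1/2$. The corresponding distribution lies in $\mathcal P(R,B)$, and the expected excess risk under it is at least
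$$\kappa\delta/2\gtrsim(\log n/n)^{2/(D+2)}.\qquad∎$$
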